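\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Dynamic Regret Bound of MetaCURL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Concave Utility Reinforcement Learning (CURL) in episodic Markov decision processes whose objectives and transitions vary over time. Marin Moreno, Br\'eg\`ere, Gaillard and Oudjane proposed MetaCURL for this problem and stated the dynamic regret bound $\tilde O(\sqrt{\Delta^{\pi^*}T}+\min\{\sqrt{\Delta^p_\infty T},\,T^{2/3}(\Delta^p)^{1/3}\})$. We give a short, self-contained proof of this bound, including both terms of the minimum, with their assumptions, experts and transition estimator. Both layers of experts are analyzed through the fact that a weight is at most one. A single arithmetic--geometric mean inequality turns this fact into a high-probability bound on the estimation error. One correction to the algorithm is needed: we show that the bound is false when all experts share an aggregation rate fixed in advance, as in the original pseudocode. It holds without prior knowledge when each expert's aggregation rate is proportional to its own learning rate. It also holds for the original update with a tuned rate.
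\end{abstract}

\section{Introduction}

An episodic Markov decision process (MDP) is given by finite sets $\X$ of states and $\A$ of actions, an episode length $N$, and a transition kernel $p=(p_n)_{n\in[N]}$, where $[N]:=\{1,\dots,N\}$. A policy $\pi$ determines the laws $\mu^{\pi,p}=(\mu_n^{\pi,p})_{n\in[N]}$ of the successive state-action pairs. For a convex function $F$, the CURL problem is
\[
\min_\pi F(\mu^{\pi,p}).
\]
It includes reinforcement learning, where $F$ is linear, and maximum-entropy exploration \cite{hazan19}.

Online CURL with a fixed kernel is studied in \cite{greedy,episodic}. Marin Moreno et al.\ \cite{metacurl} let the kernel change as well. Their algorithm, MetaCURL, aggregates copies of a black-box learner by exponentially weighted averaging (EWA), and estimates the kernel with a second layer of EWA. This paper simplifies the proof of their main result, Theorem 5.1. All numbered references to \cite{metacurl} are to the arXiv version of May 2024.

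\textbf{High-level idea.} The weight of an expert is an explicit product, and it cannot exceed one. In the layer that aggregates policies, the logarithm of this inequality is the regret bound. In the layer that estimates the kernel, the product is a likelihood ratio. Taking a cube root and an expectation bounds the error of the aggregate by the error of an empirical average. These bounds hold on every interval, so it remains only to sum them over one partition.

\textbf{Comparisons.} Table~\ref{tab} lists what is replaced. From \cite{metacurl} we keep the split into meta regret and black-box regret, and the comparison of the estimator with restarted empirical averages.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{2.4cm}p{6.1cm}p{5.2cm}}
\toprule
Step & Proof in \cite{metacurl} & This proof\\
\midrule
Experts & Sleeping reduction and two EWA regret theorems & A weight is at most one\\
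Kernel estimation & Pinsker, KL decomposition, reverse Pinsker, $L_1$ concentration & One exponential moment, $L_2$ concentration\\
Restart times & Two variation-balanced partitions, optimized separately & One partition: change points or equal blocks\\
\bottomrule
\end{tabular}
\end{table}

The shorter route also settles three points that the original argument leaves open. First, Proposition 5.2 of \cite{metacurl} bounds the estimation error only at the rate $T^{2/3}(\Delta^p)^{1/3}$, which does not yield the term $\sqrt{\Delta_\infty^pT}$. Second, its proof applies a pathwise regret bound to a sum of conditional expectations, a step that needs a martingale argument. Third, Eq.~(14) there uses on each interval a bound that requires an EWA rate tuned to that interval, while Algorithm 1 there has a single rate depending only on $T$. This last point cannot be repaired by a better analysis (Appendix~\ref{app}). We therefore let the rate depend on the expert, and this is our only change to the algorithm.

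\textbf{Other related works.} The rule for admitting new experts and the weight argument are due to Hazan and Seshadhri \cite{flh}; see also \cite{growing}. Expert-dependent rates are handled by the tilted EWA of van Erven and Koolen \cite{metagrad}, which has been combined with sleeping experts before, for example in \cite{tewa}. Bounding Hellinger error through a fractional moment of a likelihood ratio is classical \cite{zhang06,foster}. Our cube root is a variant for a reference predictor that is only approximately correct. Other high-probability bounds under misspecification appear in \cite{hoeven}, and another estimator for drifting distributions appears in \cite{mazzetto}. Equal blocks are used as in \cite{besbes}. Dynamic regret on intervals is studied in \cite{zly}, and \cite{wzz} shows that static regret on intervals does not in general imply optimal dynamic regret. We know of no other proof of the MetaCURL bound.

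\textbf{Contributions.}
\begin{itemize}
\item We prove the full bound with explicit constants (Theorem~\ref{thm}). Apart from elementary inequalities, the proof quotes only McDiarmid's inequality.
\item We show that no common rate fixed in advance gives the bound (Proposition~\ref{prop:lower}). This explains the correction and plays no role in the proof.
\end{itemize}

\textbf{Notations.} We write $\|\mu\|_{\infty,1}:=\max_n\|\mu_n\|_1$ and, for two kernels,
\[
d(p,q):=\sum_{n=1}^N\max_{x,a}\|p_n(\cdot|x,a)-q_n(\cdot|x,a)\|_1 .
\]
As in \cite{metacurl}, $\tilde O$ hides logarithms and the constants of the MDP, the objectives and the black box.

\section{General framework: non-stationary CURL}

Starting from a fixed $\mu_0$, the state-action distributions are defined by
\begin{equation}\label{eq:flow}
\mu_n^{\pi,p}(x,a)=\pi_n(a|x)\sum_{x',a'}\mu^{\pi,p}_{n-1}(x',a')\,p_n(x|x',a').
\end{equation}

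\textbf{Offline CURL.} An objective $F$ is convex, takes values in $[0,N]$, and is $L_F$-Lipschitz for $\|\cdot\|_{\infty,1}$. We use two standard facts.

First, let $\mu$ be a convex combination of sequences $\mu^{\pi^k,p}$ with the same kernel $p$. Set $\pi_n(\cdot|x)\propto\mu_n(x,\cdot)$, with the uniform law at states of mass zero. Then $\mu^{\pi,p}=\mu$. Indeed, Eq.~\eqref{eq:flow} summed over $a$ is linear in $\mu$ and does not involve the policy, so $\mu$ satisfies it. Multiplying by $\pi_n(a|x)$ shows that $\mu$ satisfies Eq.~\eqref{eq:flow}.

Second, Markov kernels contract the $L_1$ norm. Step $n$ therefore increases the distance between $\mu^{\pi,p}_{n-1}$ and $\mu^{\pi,q}_{n-1}$ by at most $\max_{x,a}\|p_n(\cdot|x,a)-q_n(\cdot|x,a)\|_1$. This gives the simulation inequality (cf.\ \cite{kearns}): for every policy $\pi$,
\begin{equation}\label{eq:sim}
|F(\mu^{\pi,p})-F(\mu^{\pi,q})|\le L_F\,d(p,q).
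\end{equation}

\textbf{Online CURL.} Objectives $F^t$ and kernels $p^t$, $t\in[T]$, are fixed in advance and unknown. In episode $t$ the learner plays $\pi^t$ and then sees $F^t$. Its dynamic regret against policies $(\pi^{t,*})_{t\in[T]}$ is
\[
R_{[T]}:=\sum_{t=1}^T\big[F^t(\mu^{\pi^t,p^t})-F^t(\mu^{\pi^{t,*},p^t})\big].
\]

\textbf{Non-stationarity measures.} For an interval $I=[s,\tau]\subseteq[T]$, let
\[
\Delta_I^p:=\sum_{t=s}^{\tau-1}\max_{n,x,a}\|p_n^{t+1}(\cdot|x,a)-p_n^t(\cdot|x,a)\|_1,\qquad
\Delta_I^{\pi^*}:=\sum_{t=s}^{\tau-1}\max_{n,x}\|\pi_n^{t+1,*}(\cdot|x)-\pi_n^{t,*}(\cdot|x)\|_1 .
\]
Put $\Delta^p:=1+\Delta^p_{[T]}$, $\Delta^{\pi^*}:=1+\Delta^{\pi^*}_{[T]}$ and $\Delta_\infty^p:=1+\#\{t<T:p^{t+1}\ne p^t\}$. The target rate is
\[
W:=\sqrt{\Delta^{\pi^*}T}+D,\qquad\text{where}\quad D:=\min\big\{\sqrt{\Delta_\infty^pT},\;T^{2/3}(\Delta^p)^{1/3}\big\}\in[\sqrt T,T].
\]

\textbf{Hypothesis on the dynamics.} Transitions have the form $x^t_{n+1}=g_n(x^t_n,a^t_n,\varepsilon_n^t)$. The maps $g_n$ are known. The noises are independent and observed, and their laws are unknown. After episode $t$ the learner thus holds, for every $(n,x,a)$, a sample $g_{n-1}(x,a,\varepsilon^t_{n-1})$ from $p_n^t(\cdot|x,a)$ that is independent of the earlier episodes.

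\textbf{Outline.} Section~\ref{sec:idea} reduces the problem to a bound on one interval. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:regret} states and proves the theorem.

\section{Main idea}\label{sec:idea}

\textbf{The black box.} Let $\Lambda:=\{2^{-j}:j=0,\dots,\lceil\log_2(T)/2\rceil\}$. An instance of the black box $\mathcal E$, started at episode $s$ with learning rate $\lambda\in\Lambda$, proposes policies $\pi^{t,s,\lambda}$ for $t\ge s$. The assumption is that, for every $I=[s,\tau]$, every $\lambda\in\Lambda$ and every comparator sequence,
\begin{equation}\label{eq:bb}
R_I^{\text{black-box}}(\lambda):=\sum_{t\in I}\big[F^t(\mu^{\pi^{t,s,\lambda},p^t})-F^t(\mu^{\pi^{t,*},p^t})\big]
\le c_1\lambda|I|+\frac{c_2\Delta_I^{\pi^*}+c_3}{\lambda}+|I|\Delta_I^p ,
\end{equation}
where the $c_j\ge0$ may contain logarithms of $T$. In Eq.~(10) of \cite{metacurl}, the variations also count the jump from $\tau$ to $\tau+1$. That version, applied to $[s,\tau-1]$, implies ours with $c_3+N$ in place of $c_3$, because the last episode costs at most $N\le N/\lambda$.

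\textbf{Restart times.} The following partition is used only in the analysis.

\begin{lemma}\label{lem:part}
There is a partition of $[T]$ into $m\le2D^2/T$ intervals $I_i$ with $\sum_i|I_i|\Delta^p_{I_i}\le2D$.
\end{lemma}
\begin{proof}
If $D^2=\Delta_\infty^pT$, cut wherever the kernel changes. Then $m=D^2/T$ and the sum is zero. Otherwise $\Delta^p=D^3/T^2$. Use blocks of length $H=\lceil T^2/D^2\rceil\le2T^2/D^2$, the last one possibly shorter. Then $m\le D^2/T+1\le 2D^2/T$, and the sum is at most $H\Delta^p\le2D$.
\end{proof}

\textbf{Regret decomposition.} For $I=[s,\tau]$, let $R_I^{\text{meta}}(\lambda):=\sum_{t\in I}[F^t(\mu^{\pi^t,p^t})-F^t(\mu^{\pi^{t,s,\lambda},p^t})]$. For every $\lambda\in\Lambda$,
\begin{equation}\label{eq:dec}
R_{[T]}=\sum_{i=1}^mR_{I_i}^{\text{meta}}(\lambda)+\sum_{i=1}^mR_{I_i}^{\text{black-box}}(\lambda).
\end{equation}
With an aggregation rate proportional to $\lambda$, the meta regret will obey a bound of the same shape as Eq.~\eqref{eq:bb}. One partition and one value of $\lambda$ then serve for both sums.

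\section{MetaCURL algorithm}\label{sec:alg}

\subsection{Learning with expert advice}

Both layers use the following form of sleeping EWA, for at most $T$ rounds. At the start of round $t$, $K$ new experts wake up with weight $1/(Kt)$ each, and the older weights are multiplied by $1-1/t$. This gives a probability vector $w^t$. Each awake expert $k$ then receives a loss $\gamma^{t,k}\in\mathbb R$, and its weight becomes
\[
w^{t,k}e^{-\gamma^{t,k}}/Z_t,\qquad Z_t:=\sum_jw^{t,j}e^{-\gamma^{t,j}} .
\]

\begin{lemma}\label{lem:w}
If expert $k$ wakes up in round $s$, then $\prod_{t=s}^\tau\big(e^{-\gamma^{t,k}}/Z_t\big)\le KT$ for every round $\tau\ge s$.
\end{lemma}
\begin{proof}
Its weight after round $\tau$ is this product times $\frac1{Ks}\prod_{t=s+1}^\tau(1-\frac1t)=\frac1{K\tau}$, and is at most one.
\end{proof}

\subsection{Meta-aggregation scheme}

The experts are the instances $k=(s,\lambda)$, so $K=|\Lambda|$. Expert $k$ has an aggregation rate $\eta_k=\eta_\lambda\in(0,\frac1{2N}]$. Given an estimate $\hat p^t$ of the kernel, episode $t$ runs as follows.
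\begin{enumerate}
\item Form the probability vector $v^{t,k}\propto\eta_kw^{t,k}$ and the mixture $\mu^t:=\sum_kv^{t,k}\mu^{\pi^{t,k},\hat p^t}$.
\item Play $\pi_n^t(\cdot|x)\propto\mu^t_n(x,\cdot)$, so that $\mu^{\pi^t,\hat p^t}=\mu^t$.
\item Observe $F^t$. Let $\ell^{t,k}:=F^t(\mu^{\pi^{t,k},\hat p^t})$ and $\bar\ell^t:=\sum_kv^{t,k}\ell^{t,k}$.
\item Update the weights with $\gamma^{t,k}:=\eta_k(\ell^{t,k}-\bar\ell^t)+\eta_k^2N^2$.
\end{enumerate}
If all rates equal $\eta$, then $v^t=w^t$ and the terms $-\eta\bar\ell^t+\eta^2N^2$ cancel in the normalization. The scheme is then Algorithm 1 of \cite{metacurl} with rate $\eta$.

\subsection{Building an estimator of $p^t$}\label{sec:est}

We use the estimator of Section 4.3 of \cite{metacurl}.\footnote{The pseudocode in their Appendix B is indexed so that an expert is scored on a sample it already contains. We follow their Section 4.3, which is the version invoked by their Algorithm 1 and by their analysis.} It treats each row $(n,x,a)$ separately, so we fix a row and omit it from the notation. For $t>s$, expert $s$ predicts the empirical law $\hat p^{t,s}$ of the samples from episodes $s,\dots,t-1$. The estimate $\hat p^1$ is uniform. From episode $2$ on, $\hat p^t$ is the average of the $\hat p^{t,s}$, $s<t$, under sleeping EWA with $K=1$.

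At episode $t$, a prediction $q$ has loss $-\log(q(y_t)+1/|\X|)$. Here an independent fair coin decides whether $y_t$ is the new sample or an independent uniform state. Thus, given the past, $y_t$ has law $\frac12(p^t+1/|\X|)$.

\section{Regret analysis}\label{sec:regret}

Fix $\delta\in(0,1)$, and set
\[
\iota:=\log(3N|\X||\A|T^2/\delta),\qquad G:=8L_FN|\X|\sqrt{|\A|}.
\]
Note that $\iota\ge1+\log T$ and, as $|\Lambda|\le T$, that $\iota\ge\log(|\Lambda|T)$.

\begin{theorem}[Main result]\label{thm}
Run MetaCURL with a black box satisfying Eq.~\eqref{eq:bb}, the grid $\Lambda$, and the rates $\eta_\lambda=\lambda/(2N)$. With probability at least $1-2\delta$, simultaneously for all policy sequences $(\pi^{t,*})_{t\in[T]}$,
\begin{align*}
R_{[T]}&\le\big(2c_1+c_2+2c_3+2+(5N+7G)\iota\big)W\\
&=\tilde O\Big(\sqrt{\Delta^{\pi^*}T}+\min\big\{\sqrt{\Delta^p_\infty T},\;T^{2/3}(\Delta^p)^{1/3}\big\}\Big).
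\end{align*}
The same bound holds for the original update with the common rate $\eta=D/(2NT)$.
\end{theorem}

The first choice of rates uses no knowledge of $\Delta^p$, $\Delta_\infty^p$ or $\Delta^{\pi^*}$. If Eq.~\eqref{eq:bb} holds only with high probability, its failure probability is added to $2\delta$.

\subsection{Meta-algorithm analysis}

\textbf{Sleeping expert regret.} Let $z_k:=\eta_k(\bar\ell^t-\ell^{t,k})$, so that $|z_k|\le\eta_kN\le1/2$. The definition of $v^t$ gives $\sum_kw^{t,k}z_k=0$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,
\[
Z_t\le\sum_kw^{t,k}e^{z_k-z_k^2}\le\sum_kw^{t,k}(1+z_k)=1 .
\]
For $I=[s,\tau]$ and $k=(s,\lambda)$, Lemma~\ref{lem:w} now gives $-\sum_{t\in I}\gamma^{t,k}\le\iota$. By convexity $F^t(\mu^{\pi^t,\hat p^t})\le\bar\ell^t$, and hence
\begin{equation}\label{eq:lea}
\sum_{t\in I}\big[F^t(\mu^{\pi^t,\hat p^t})-F^t(\mu^{\pi^{t,s,\lambda},\hat p^t})\big]\le N^2\eta_\lambda|I|+\frac{\iota}{\eta_\lambda}.
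\end{equation}

\textbf{Estimation error.} It remains to pass from $\hat p^t$ to $p^t$.

\begin{proposition}\label{prop:est}
With probability at least $1-2\delta$, every interval $I\subseteq[T]$ satisfies
\[
\sum_{t\in I}d(p^t,\hat p^t)\le4N|\X|\sqrt{|\A|}\,\big(3\iota\sqrt{|I|}+|I|\Delta_I^p\big).
\]
\end{proposition}

\begin{proof}
Fix a row and an interval $I=[s,\tau]$.

\emph{Step 1: the aggregate is nearly as accurate as expert $s$.} For $s<t\le\tau$, let $P_t$, $Q_t$ and $S_t$ be the averages of the uniform law with $p^t$, $\hat p^t$ and $\hat p^{t,s}$, respectively. In this layer $e^{-\gamma^{t,s}}=2S_t(y_t)$ and $Z_t=2Q_t(y_t)$, so Lemma~\ref{lem:w} reads
\begin{equation}\label{eq:lr}
\prod_{t=s+1}^\tau\frac{Q_t(y_t)}{S_t(y_t)}\ge\frac1T .
\end{equation}
Let $\E_t$ denote expectation given the episodes before $t$. These episodes determine $Q_t$ and $S_t$, and $y_t$ has conditional law $P_t$. The arithmetic--geometric mean inequality $3(Q/S)^{1/3}\le2\sqrt{Q/P}+P/S$ gives, with sums taken over $\X$,
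\begin{align*}
3\,\E_t\Big[\Big(\frac{Q_t(y_t)}{S_t(y_t)}\Big)^{1/3}\Big]
&\le2\sum\sqrt{P_tQ_t}+\sum\frac{P_t^2}{S_t}
=3-\sum\big(\sqrt{P_t}-\sqrt{Q_t}\big)^2+\sum\frac{(P_t-S_t)^2}{S_t}\\
&\le3-\xi_t,\qquad\text{where}\quad\xi_t:=\tfrac1{16}\|p^t-\hat p^t\|_1^2-\tfrac{|\X|}2\|p^t-\hat p^{t,s}\|_2^2 .
\end{align*}
The last step uses $\|P_t-Q_t\|_1^2\le4\sum(\sqrt{P_t}-\sqrt{Q_t})^2$, by Cauchy--Schwarz, and $S_t\ge1/(2|\X|)$.

As $1-\xi_t/3\le e^{-\xi_t/3}$, each factor $(e^{\xi_t}Q_t(y_t)/S_t(y_t))^{1/3}$ has conditional mean at most one. Their product therefore has mean at most one, and Eq.~\eqref{eq:lr} yields $\E\exp(\frac13\sum_t\xi_t)\le T^{1/3}\le e^{\iota/3}$. By Markov's inequality, $\sum_t\xi_t\le4\iota$ except with probability $e^{-\iota}$. That is,
\begin{equation}\label{eq:oracle}
\sum_{t=s+1}^\tau\|p^t-\hat p^t\|_1^2\le64\iota+8|\X|\sum_{t=s+1}^\tau\|p^t-\hat p^{t,s}\|_2^2 .
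\end{equation}

\emph{Step 2: expert $s$ is accurate.} McDiarmid's inequality \cite{mcd} states that if a function $f$ of $r$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P(f>\E f+u)\le e^{-2u^2/(rc^2)}$ for $u>0$. Take $f=\|\hat p^{t,s}-\E\hat p^{t,s}\|_2$, $r=t-s$, $c=\sqrt2/r$ and $u=\sqrt{\iota/r}$. Independence gives $\E f^2\le1/r$. So, except with probability $e^{-\iota}$,
\begin{equation}\label{eq:conc}
\|\hat p^{t,s}-\E\hat p^{t,s}\|_2\le2\sqrt{\iota/(t-s)} .
\end{equation}
Moreover $\E\hat p^{t,s}$ is the average of $p^s,\dots,p^{t-1}$, so it is within $\Delta_I^p$ of $p^t$ in $L_1$, and hence in $L_2$. Thus $\|p^t-\hat p^{t,s}\|_2^2\le8\iota/(t-s)+2(\Delta_I^p)^2$.

\emph{Step 3: summation.} There are at most $N|\X||\A|T^2$ choices of a row and a pair of episodes. With probability at least $1-2\delta$, Eqs.~\eqref{eq:oracle} and \eqref{eq:conc} hold for all of them. Bound the term $t=s$ by $4$ and use $\sum_{r\le T}1/r\le\iota$. Every row then satisfies
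\[
\sum_{t\in I}\|p^t-\hat p^t\|_1^2\le4+64\iota+64|\X|\iota^2+16|\X||I|(\Delta_I^p)^2\le B:=16|\X|\big(9\iota^2+|I|(\Delta_I^p)^2\big).
\]
Apply Cauchy--Schwarz over the $N|I|$ pairs $(n,t)$, and bound each squared maximum over $(x,a)$ by the sum of squares. This gives $\sum_{t\in I}d(p^t,\hat p^t)\le\sqrt{N|I|\cdot N|\X||\A|B}$, which implies the claim.
\end{proof}

On this event, Eq.~\eqref{eq:lea} and two uses of Eq.~\eqref{eq:sim} give, for all $I$ and all $\lambda\in\Lambda$,
\begin{equation}\label{eq:meta}
R_I^{\text{meta}}(\lambda)\le N^2\eta_\lambda|I|+\frac\iota{\eta_\lambda}+G\big(3\iota\sqrt{|I|}+|I|\Delta_I^p\big).
\end{equation}

\subsection{Black-box algorithm analysis}

\begin{proof}[Proof of Theorem~\ref{thm}]
Work on the event of Proposition~\ref{prop:est}, which does not depend on the comparator. If $W\ge T$, then $R_{[T]}\le NT\le NW$ and we are done. Otherwise $T^{-1/2}\le W/T<1$, so the grid contains a $\lambda\in[W/T,2W/T]$.

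Take the partition of Lemma~\ref{lem:part}. Since $\Delta^{\pi^*}\le W^2/T$ and $m\le2W^2/T$, summing Eq.~\eqref{eq:bb} gives
\[
\sum_iR_{I_i}^{\text{black-box}}(\lambda)\le c_1\lambda T+\frac{c_2\Delta^{\pi^*}+c_3m}\lambda+2D\le(2c_1+c_2+2c_3+2)W .
\]
Both choices of rates satisfy $D/(2NT)\le\eta_\lambda\le W/(NT)$. Also $m\le 2D^2/T$, so $\sum_i\sqrt{|I_i|}\le\sqrt{mT}\le\sqrt2D$. Summing Eq.~\eqref{eq:meta} gives
\[
\sum_iR_{I_i}^{\text{meta}}(\lambda)\le NW+4N\iota D+G(3\sqrt2\,\iota+2)D\le(5N+7G)\iota W .
\]
Eq.~\eqref{eq:dec} concludes the proof.
\end{proof}

\section{Conclusion, discussion, and future work}

The MetaCURL bound follows from one inequality on weights, one exponential moment, the concentration of an empirical average, and one partition. Abrupt and gradual changes of the kernel are distinguished only in Lemma~\ref{lem:part}.

The noise model serves only to provide a sample from every row of the kernel in every episode. The argument does not address the question raised in \cite{metacurl} of dynamics that must be explored, where only the visited rows are sampled.

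\appendix
\section{A common rate fixed in advance does not suffice}\label{app}

Algorithm 1 of \cite{metacurl} multiplies the weights by $e^{-\eta\ell^{t,k}}$ with $\eta=\sqrt{8\log(T)T}$, presumably a misprint for $\sqrt{8\log(T)/T}$. We rule out both values, and every other value chosen before the environment.

\textbf{Setting.} Let $N=1$, $\X=\A=\{0,1\}$, $x_1=\mathbf 1\{\varepsilon\ne0\}$ and $L_F=1/2$. Let $f_b(\mu)$ be the mass that $\mu$ gives to action $b$; this is a valid objective. Call a black box \emph{admissible} if, in every environment of this model, it satisfies Eq.~\eqref{eq:bb} with probability $1-o(1)$ and with $c_j$ polylogarithmic in $T$.

An admissible black box $\mathcal B$ exists. For Lipschitz convex losses on a compact convex set, projected gradient descent with step $\lambda$ has regret $O(\lambda r+(1+V)/\lambda)$ over $r$ rounds against any path of length $V$ \cite[Theorem 2]{zink}. Apply it to $\pi\mapsto F^t(\mu^{\pi,\hat p^{t,s}})$, which is convex because $N=1$, with $\hat p^{s,s}$ uniform. By Eq.~\eqref{eq:sim} and Step 2 above with $\delta=1/T$, passing to the true kernels costs $O(\sqrt{\iota|I|})+|I|\Delta_I^p$. Finally, $2\sqrt{|I|}\le\lambda|I|+1/\lambda$.

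\begin{proposition}\label{prop:lower}
There is a constant $c>0$ with the following property. For every large $T=4^j$ with $j$ odd and every common rate $\eta>0$, some admissible black box, environment and constant comparator give $R_{[T]}\ge cT^{1/8}W$ almost surely.
\end{proposition}

\begin{proof}
Since $N=1$, we have $\pi^t(\cdot|x)=\sum_kw^{t,k}\pi^{t,k}(\cdot|x)$ at every state $x$ of positive estimated probability.

\emph{Case $\eta\le T^{-1/4}$.} Let $H=\lceil T^{1/4}\rceil$. Each instance follows $\mathcal B$ until it has seen both $H$ consecutive episodes with $x_1=0$ and $H$ consecutive episodes with $x_1=1$. From then on it plays action $1$.

This black box is admissible. If $\Delta_I^p\ge1$, Eq.~\eqref{eq:bb} is trivial. Otherwise one of the two states has probability at most $3/4$ throughout $I$, so the instance departs from $\mathcal B$ during $I$ with probability at most $T(3/4)^H$. The sum over all intervals is $o(1)$.

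Now let $F^t=f_1$ for all $t$, and let $x_1$ alternate between $0$ and $1$ on blocks of length $H$ (take $\varepsilon=0$, or $\varepsilon$ uniform on $\{\pm1\}$). For a constant comparator, $W=O(T^{7/8})$. Every instance of age at least $3H$ plays action $1$. At episode $t$, the instances started at $s$ have total weight at most $e^{\eta(t-s)}/t$, so those of age below $3H$ have total weight at most $3He^6/t$. For $t>H+1$, both states have positive estimated probability. The regret against action $0$ is therefore at least $T-O(H\log T)$.

\emph{Case $\eta>T^{-1/4}$.} An instance with $\lambda=2^{-i}$ plays action $i\bmod2$ as long as the objectives it has seen alternate between $f_0$ and $f_1$. If the pattern breaks, it starts a fresh copy of $\mathcal B$.

This black box is also admissible. On a pair $J$ of consecutive alternating episodes, the instance pays $1$ and the comparator pays at least $1-\Delta_J^{\pi^*}-\Delta_J^p$. The phase $I'$ before $\mathcal B$ starts thus has regret at most $2+\Delta_{I'}^{\pi^*}+\Delta_{I'}^p$, which Eq.~\eqref{eq:bb} absorbs once $c_2$ and $c_3$ are increased by constants.

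Now let $x_1=0$ always, and let the objectives alternate. For a constant comparator, $W=2\sqrt T$. The learner's loss $q_t$ is the weight of the instances whose action is penalized at episode $t$. As $|\Lambda|=j+1$ is even, new instances split equally between the two actions. Hence $q_1=1/2$ and
\[
q_{t+1}=\frac{t\,\varphi(q_t)+1/2}{t+1},\qquad\varphi(q):=\frac{1-q}{1-q+qe^{-\eta}} .
\]
The map $\varphi$ is decreasing and concave, and it exchanges $1/2$ and $\sigma:=1/(1+e^{-\eta})$. It follows that $q_t\in[1/2,\sigma]$ and $q_t+\varphi(q_t)\ge1/2+\sigma$. Therefore $q_t+q_{t+1}\ge1/2+\sigma-1/(t+1)$. A constant action pays $T/2$ in total, so
\[
R_{[T]}\ge\frac T2\Big(\sigma-\frac12\Big)-\log T=\frac T4\tanh\frac\eta2-\log T=\Omega(T^{3/4}).\qedhere
\]
\end{proof}

\end{document}
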